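# Finite-SNR Perturbation Analysis of a Pivot-Free Semi-Algebraic CP Decomposition that Attains the Cramér–Rao Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheema et al. derived high-SNR expressions for the relative mean square factor error (rMSFE) of the SECSI framework for the Canonical Polyadic (CP) decomposition of three-way tensors. We construct a polynomial-time semi-algebraic estimator for tensors of any order $R\ge3$. Its rMSFE equals the Gaussian Cramér–Rao bound up to a remainder that we bound at finite SNR. For an $M\times\cdots\times M$ tensor with boundedly conditioned factors, the ratio of the two is within $M^{-(R-2)/4}$ of one as soon as the noise level is below a constant times $M^{-R/4}$. This holds for every rank up to $M$, for non-orthogonal real or complex factors, and for correlated noise generated by independent sub-Gaussian sources. The SNR may therefore tend to zero. At high SNR, finite second moments suffice. We also show that the SECSI expressions are never smaller than the new one, and that all of them can exceed it by the fourth power of the condition number.

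**Index Terms:** Perturbation analysis, CP decomposition, joint eigenvalue decomposition, Cramér–Rao bound.

## I. Introduction

The CP decomposition writes an $R$-way array as a sum of $d$ rank-one terms. In array processing, communications and chemometrics, the factors of these terms are the quantities of interest, and they must be estimated from noisy data.

The SECSI framework [2] compresses the data by a truncated higher-order SVD, inverts one pivot slice, and solves the resulting joint eigenvalue decomposition (JEVD). For $R=3$ it gives six estimates of each factor matrix. Cheema, Balda, Cheng, Haardt, Weiss and Yeredor [1] expressed the rMSFE of each estimate, to first order, through the noise covariance. Their analysis does not quantify the SNR at which these expressions become accurate, and it does not compare them with a lower bound.

The Cramér–Rao bound (CRB) for the CP model was computed in [3], [4]. For a fixed tensor and vanishing noise, one Gauss–Newton step from a sufficiently accurate estimate attains it, by the classical one-step principle [5]. Less is known when the size and the rank grow.

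- Han and Zhang [6] and Tang et al. [7] obtain error rates, up to constant factors, under coherence conditions.
- Cai, Poor and Chen [8] obtain the sharp constant in tensor completion, for symmetric tensors of small rank with nearly orthogonal components.
- López et al. [9] study finite-sample efficiency up to constant and logarithmic factors in a Poisson model.
- The robust algorithms of [10], [11] handle large ranks through orthogonality, whitening or genericity assumptions. They do not determine the mean square error.

In this work, we determine the rMSFE of a polynomial-time estimator up to a factor $1+o(1)$, uniformly in the rank and without near-orthogonality, and show that it equals the CRB (Theorem 1). As in [1], the expression involves only the covariance of the noise. The admissible noise level, of order $M^{-R/4}$, carries no logarithmic loss. For $R=3$, its exponent cannot be improved in polynomial time even at rank one, if the hypergraphic planted clique hypothesis holds [12]. To our knowledge, no earlier efficiency result covers this range. Theorem 2 shows that SECSI itself cannot have this property. A related instability of pencil-based algorithms was proved in [13].

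Several ingredients come from earlier work. Decomposition through commutation equations appears in [14], [15], the lifting of slices to Kronecker squares in [16], and norm reduction by similarities in [17]. Our rounding and boosting step adapts [10], [11]. We replace the Frobenius-norm projections of [11] by an operator-norm projection, so that no component is lost. The main new steps are the simultaneous norm reduction of Lemma 2 and the rank-uniform expansion of Proposition 2.

Section II gives the data model. Section III constructs the estimator and follows the noise through it. Section IV contains the rMSFE expressions, Section V the comparison with SECSI, and Section VI the conclusions. Longer proofs are in the appendices.

*Notation:* The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$. The symbols $\otimes$, $\diamond$ and $^+$ denote the outer product, the Khatri–Rao product and the pseudo-inverse. The operator $\mathrm{Off}$ sets the diagonal of a matrix to zero.

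We write $|\cdot|$ for the Euclidean (Frobenius) norm of any array and $\|\cdot\|$ for the induced norm of a linear map. For a tensor, $\|\cdot\|$ is the largest modulus of a contraction with unit vectors. For a tuple $h=(H_1,\dots,H_R)$ of matrices with columns $h_{rj}$, we put $\|h\|=\max_r\|H_r\|$ and $|h|_\infty=\max_{r,j}|h_{rj}|$.

The distance between two subspaces is the norm of the difference of their orthogonal projectors. We use the Davis–Kahan–Wedin (DKW) bound [18]: a perturbation $E$ moves a leading singular subspace, or an extreme eigenspace of a Hermitian matrix, by at most $4\|E\|/g$. Here $g$ is the gap of the unperturbed matrix.

## II. Data Model

Let $R\ge3$, $M_r\ge2$ and $M=\max_rM_r$. Let $\theta=(F_1,\dots,F_R)$, where $F_r\in\mathbb F^{M_r\times d}$ has columns $f_{rj}$. We observe

$$\mathcal X=\mathcal T(\theta)+\mathcal N,\qquad \mathcal T(\theta)=\sum_{j=1}^d f_{1j}\otimes\cdots\otimes f_{Rj}.$$

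We identify tensors with their vectorizations and write $n=\mathrm{vec}\,\mathcal N$. For some $\kappa\ge2$ and $0<\sigma\le1/2$, we assume the following.

**(A1)** Each $F_r$ satisfies $\|F_r\|\le\kappa$, $|f_{rj}|\ge1$ and $\sin\angle(f_{ri},f_{rj})\ge1/\kappa$ for $i\ne j$. The matrices $F_1$ and $F_2$ have rank $d$ and smallest singular value at least one.

**(A2)** The noise has zero mean, and $\Sigma=\mathbb E\,nn^H$ satisfies $\kappa^{-1}\sigma^2I\preceq\Sigma\preceq\sigma^2I$.

After scaling, (A1) holds for some $\kappa$ whenever two factor matrices have full column rank and no factor matrix has collinear columns. This includes the underdetermined case of [1], where $M_3<d$. For the low-SNR result we add a third assumption.

**(A3)** We have $n=L\xi$ for a deterministic matrix $L$ over $\mathbb F$. The entries of $\xi$ are real and independent, with zero mean, unit variance and $\mathbb E\exp(\xi_a^2/\kappa^2)\le2$.

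This covers colored Gaussian noise, circular or not, and independent sub-Gaussian entries with unequal variances. The estimator is given $d$, $\kappa$, $\sigma$ and $\Sigma$. It does not need $L$ or the law of $\xi$.

As in [1], the error is measured after the best permutation and scaling of the columns:

$$\mathrm{rMSFE}_r=\mathbb E\,\ell_r(\hat\theta)^2,\qquad 
\ell_r(\hat\theta)^2=\frac1{|F_r|^2}\min_\pi\sum_j|f_{rj}|^2\sin^2\angle(f_{rj},\hat f_{r,\pi(j)}).$$

A zero column has sine one by convention. Thus $\ell_r\le1$.

Throughout, $C$ denotes constants that depend only on $R$. We write $a\lesssim b$ for $a\le\kappa^Cb$. A quantity is *small* if it is at most $\kappa^{-C}$ for a sufficiently large $C$.

## III. Finite-SNR Perturbation Analysis

### A. Perturbation of the Signal Subspaces

Merge modes $3,\dots,R$ into one index $k$, and put $c_j=f_{3j}\otimes\cdots\otimes f_{Rj}$. The slices of $\mathcal X$ are $X_k=X_{0,k}+N_k$, where

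$$X_{0,k}=F_1D_kF_2^T,\qquad D_k=\mathrm{Diag}(c_1(k),\dots,c_d(k)).$$

Define the linear maps

$$\Phi(W)=\sum_kX_{0,k}WX_{0,k}^H,\qquad 
\hat\Phi(W)=\sum_k\big(X_kWX_k^H-\mathbb E\,N_kWN_k^H\big).$$

The expectation is computed from $\Sigma$, with $W$ held fixed. A star on these maps denotes the adjoint.

Let $\mathcal N^\flat$ be the three-way reshaping of $\mathcal N$ whose modes are mode 1, the next $\lfloor R/2\rfloor$ modes, and the remaining modes. The initial estimate is controlled by the single quantity

$$\varepsilon=\max\big\{\|\hat\Phi(I)-\Phi(I)\|,\ \|\hat\Phi^*(I)-\Phi^*(I)\|,\ \|\hat\Phi-\Phi\|,\ \|\mathcal N^\flat\|\big\}.$$

In this section we fix a small tolerance $\eta$ and assume $\varepsilon\le\eta$. Implied constants do not depend on $\eta$.

Let $\hat U$ and $\hat V$ contain the $d$ leading eigenvectors of $\hat\Phi(I)$ and $\hat\Phi^*(I)$. For $r=1,2$, (A1) gives

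$$\Big|\sum_jx_jf_{rj}\otimes c_j\Big|\ge|x|.\tag{1}$$

Hence $\Phi(I)$ and $\Phi^*(I)$ have rank $d$, with nonzero eigenvalues at least one. Their ranges are those of $F_1$ and $\bar F_2$. By DKW,

$$\|(I-\hat U\hat U^H)F_1\|+\|F_2^T(I-\hat V\hat V^H)\|\lesssim\eta.\tag{2}$$

The matrices $A=\hat U^HF_1$ and $B=F_2^T\hat V$ therefore have singular values in $[1/2,\kappa]$. The compressed noiseless slices are $S_k=AD_kB$.

### B. Perturbation of the Pivot-Free JEVD

The matrices $S_kS_p^{-1}$ diagonalized by SECSI belong to

$$\mathcal A=\{A\Lambda A^{-1}:\Lambda\text{ diagonal}\}.$$

We estimate this entire space without inverting a slice. On pairs of $d\times d$ matrices, consider the Hermitian form

$$\hat q(Y,Z)=\mathrm{tr}\big(Y\hat U^H\hat\Phi(I)\hat UY^H\big)+\mathrm{tr}\big(Z^H\hat V^H\hat\Phi^*(I)\hat VZ\big)-2\,\mathrm{Re}\,\mathrm{tr}\big(Y^H\hat U^H\hat\Phi(\hat VZ\hat V^H)\hat U\big).$$

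Let $\hat{\mathcal A}$ consist of the first components of the eigenspace of its $d$ smallest eigenvalues.

**Lemma 1.** *The distance between $\hat{\mathcal A}$ and $\mathcal A$ is $\lesssim\eta$.*

*Proof.* By (2) and $\varepsilon\le\eta$, the form $\hat q$ differs by $\lesssim\eta$ in norm from

$$q(Y,Z)=\sum_k|YS_k-S_kZ|^2.$$

Substituting $Y=AY'A^{-1}$ and $Z=B^{-1}Z'B$ gives

$$q(Y,Z)\gtrsim\sum_{i,j}|Y'_{ij}c_j-Z'_{ij}c_i|^2.$$

By (A1),

$$|ac_i+bc_j|^2\gtrsim|a|^2+|b|^2\qquad(i\ne j).\tag{3}$$

So the kernel of $q$ is $\{(A\Lambda A^{-1},B^{-1}\Lambda B)\}$, and its other eigenvalues are $\gtrsim1$. On the kernel we have $|Y|\gtrsim|(Y,Z)|$. Apply DKW first to $q$, and then to the kernel projector followed by $(Y,Z)\mapsto Y$. ∎

Next we find a similarity that makes every eigenprojector of $\mathcal A$ nearly orthogonal. Let $\mathcal P=\{P:\kappa^{-2}I\preceq P\preceq4I\}$. For $P\in\mathcal P$, put $Y_P=P^{1/2}YP^{-1/2}$, and use the same notation for subspaces. Define

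$$h_P(Y)=|Y_P|^2,\qquad \hat g_P(Y)=\mathrm{dist}\big((Y_P)^H,\hat{\mathcal A}_P\big)^2.$$

Let $\dot h_{P,P'}(Y)$ be the derivative of $h_P(Y)$ with respect to $P$ in the direction $P'-P$. Set $s=1/(4\kappa^2)$. Starting from $P=I$, repeat the following step $\lceil(s\eta)^{-1}\log(1/\eta)\rceil$ times:

$$P'\in\arg\min_{P'\in\mathcal P}\ \max_{Y\in\hat{\mathcal A},\,|Y|\le1}\big[\dot h_{P,P'}(Y)+s\hat g_P(Y)\big],\qquad P\leftarrow P+\eta(P'-P).\tag{4}$$

The bracket is a Hermitian form in $Y$ and is affine in $P'$. Each step is thus a semidefinite program.

**Lemma 2.** *For the final $P$, write $P^{1/2}A=\tilde A\,\mathrm{Diag}(\nu)$, where $\nu_j>0$ and $\tilde A$ has unit columns. There is a unitary matrix $U$ such that every column of $\tilde A-U$ and of $\tilde A^{-H}-U$ has norm $\lesssim\sqrt\eta$. Moreover, $\hat{\mathcal A}_P$ is at distance $\lesssim\sqrt\eta$ from $\mathrm{span}\{u_ju_j^H\}$.*

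*Proof.* See Appendix A.

Let $\Pi$ be the orthogonal projector onto $\hat{\mathcal A}_P$, and let $E_{ab}$ be the matrix units. By another semidefinite program, find a linear map $\Xi$ that minimizes $\|\Xi-\Pi\|$ subject to

$$\sum_{a,b}\Xi(E_{ab})\Xi(E_{ab})^H\preceq I,\qquad \sum_{a,b}\Xi(E_{ab})^H\Xi(E_{ab})\preceq I.\tag{5}$$

Then run $\lceil(2d)^C\log(1/\sigma)\rceil$ independent trials, each consisting of three steps.

1. Draw a standard Gaussian matrix $G$ over $\mathbb F$. Let $w$ be a leading left singular vector of $\Xi(G)$.
2. If $\|\Pi(ww^H)\|\ge0.7$, take a leading left singular vector of $\Pi(ww^H)$ as a candidate.
3. Keep the candidate if its inner product with every vector kept so far has modulus below $1/2$.

**Lemma 3.** *With probability at least $1-\sigma^4$ over the trials, exactly $d$ vectors $x_j$ are kept. After reordering, they satisfy $|x_j-\phi_ju_j|\lesssim\sqrt\eta$ for some $|\phi_j|=1$.*

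*Proof.* See Appendix B.

### C. Perturbation of the Factor Matrix Estimates

Put $y_j=\hat UP^{-1/2}x_j$ and $z_j=\hat UP^{1/2}x_j$. Reshape $\mathcal X\times_1z_j^H$ into a matrix, grouping the modes as in $\mathcal N^\flat$. Let $\mathcal Y_j$ be its best rank-one matrix approximation, folded back into a tensor.

For $r\ge2$, let $f^0_{rj}$ be a leading unit left singular vector of the $r$-mode unfolding of $\mathcal Y_j$. Put

$$f^0_{1j}=\big[(f^0_{2j}\otimes\cdots\otimes f^0_{Rj})^H\mathcal Y_j\big]\,y_j.$$

These columns form the initial estimate $\theta^0$. We remove the scaling ambiguity by means of the subspace

$$\mathcal V=\{h:(f^0_{rj})^Hh_{rj}=0\text{ for all }j\text{ and all }r\ge2\}.$$

**Proposition 1.** *On the event of Lemma 3, there are scalars with $\prod_rs_{rj}=1$ and $|s_{rj}|^{\pm1}\lesssim1$ such that the rescaled true parameter $\theta^\star=(s_{rj}f_{rj})$ satisfies*

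$$\theta^\star-\theta^0\in\mathcal V,\qquad\|\theta^\star\|\le\kappa^R,\qquad|\theta^\star-\theta^0|_\infty\lesssim\sqrt\eta.$$

*Proof.* Put $\tau_j=\phi_j/\nu_j$, so that $|\tau_j|^{\pm1}\lesssim1$. Lemmas 2 and 3, together with (2), give

$$|y_j-\tau_jf_{1j}|+|z_j^HF_1-\tau_j^{-1}e_j^T|\lesssim\sqrt\eta.$$

The noise in the reshaped contraction has matrix norm at most $|z_j|\|\mathcal N^\flat\|\lesssim\eta$. Hence the contraction is within $\lesssim\sqrt\eta$ of $\tau_j^{-1}f_{2j}\otimes\cdots\otimes f_{Rj}$ in matrix norm. The same holds for $\mathcal Y_j$ in Euclidean norm, since the difference has matrix rank at most two.

By DKW, $\sin\angle(f^0_{rj},f_{rj})\lesssim\sqrt\eta$ for $r\ge2$. In particular, $|(f^0_{rj})^Hf_{rj}|\in[1/2,\kappa]$. The claims follow with $s_{rj}=1/((f^0_{rj})^Hf_{rj})$ for $r\ge2$ and $s_{1j}=\prod_{r\ge2}s_{rj}^{-1}$. ∎

Two refinements complete the estimator. Fix a small radius $\delta=\kappa^{-C}$, as required in Appendix D. Then fix $\eta$, also a negative power of $\kappa$, so that Proposition 1 gives $|\theta^\star-\theta^0|_\infty\le\delta/2$.

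First, run $\lceil\kappa^C\log(d/\sigma)\rceil$ projected gradient steps, with a small fixed step size, for

$$\min_{\vartheta\in\mathcal K}\tfrac12|\mathcal X-\mathcal T(\vartheta)|^2,\qquad
\mathcal K=\{\vartheta\in\theta^0+\mathcal V:\ |\vartheta-\theta^0|_\infty\le\delta,\ \|\vartheta\|\le2\kappa^R\}.\tag{6}$$

Call the result $\tilde\theta$. Second, with $J_\vartheta$ the derivative of $\mathcal T$ at $\vartheta$, output

$$\hat\theta=\tilde\theta+\arg\min_{h\in\mathcal V}\big|\Sigma^{-1/2}\big(\mathcal X-\mathcal T(\tilde\theta)-J_{\tilde\theta}h\big)\big|.\tag{7}$$

If any step is undefined, the output is zero.

For fixed $R$, the number and size of all subproblems are polynomial in $\prod_rM_r$, $\kappa$ and $\log(1/\sigma)$. They are matrix decompositions and semidefinite programs, which we treat as solved exactly.

## IV. Closed-Form rMSFE Expressions

### A. Preliminary Definitions

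Let

$$\mathcal V_0=\{h:f_{rj}^Hh_{rj}=0\text{ for all }j\text{ and all }r\ge2\},$$

and let $J$ be the restriction of $J_\theta$ to $\mathcal V_0$. For $h\in\mathcal V_0$, let $Q_rh$ collect the components of $h_{r1},\dots,h_{rd}$ orthogonal to $f_{r1},\dots,f_{rd}$, respectively. Both maps are written in orthonormal bases.

**Lemma 4.** *For $h\in\mathcal V_0$, we have $|h|\lesssim|Jh|\lesssim|h|$.*

*Proof.* See Appendix C.

We can therefore define

$$\mathrm{CRB}_r=\frac{\mathrm{tr}\big(Q_r(J^H\Sigma^{-1}J)^{-1}Q_r^H\big)}{|F_r|^2}.\tag{8}$$

For real or circular complex Gaussian noise, this is the Cramér–Rao bound on the weighted angular errors, as in [4]. The map $Q_r$ is a partial isometry of rank $d(M_r-1)$, so Lemma 4 gives

$$\sigma^2M_r\lesssim\mathrm{CRB}_r\lesssim\sigma^2M_r.\tag{9}$$

Put $\Omega=\sigma^2\Sigma^{-1}$, and introduce the linearized least squares errors

$$u=J^+n,\qquad v=(J^H\Omega J)^{-1}J^H\Omega n.$$

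Then $\ell_r^{\rm lin}=|Q_rv|/|F_r|$ has second moment exactly $\mathrm{CRB}_r$. Finally, let

$$\zeta=\sigma+\|\mathcal N\|+\|\Omega(n-Jv)\|+\|u\|+\|v\|,$$

where $\Omega(n-Jv)$ is regarded as an $R$-way tensor.

**Proposition 2.** *If the conclusion of Proposition 1 holds and $\zeta$ is small, then $|\ell_r(\hat\theta)-\ell_r^{\rm lin}|\lesssim\zeta^2$ for every $r$.*

*Proof.* See Appendix D.

**Lemma 5.** *Assume (A3), and suppose $\omega=\sigma^2M^{R/2}\le1$. For $p=4+\lceil R\log M\rceil$,*

$$\|\varepsilon\|_{L^p}\lesssim\sqrt\omega,\qquad\|\zeta\|_{L^p}\lesssim\sigma\sqrt M.$$

*Proof.* See Appendix E.

### B. The rMSFE of the Factor Matrices

**Theorem 1.** *There are constants $C_1,C_2$, depending only on $R$, such that the estimator (7) has the following properties under (A1) and (A2), for every mode $r$.*

*(a) If (A3) holds and $\sigma\le\kappa^{-C_1}M^{-R/4}$, then*

$$\Big|\sqrt{\mathrm{rMSFE}_r}-\sqrt{\mathrm{CRB}_r}\Big|\le\kappa^{C_2}\sigma^2M.\tag{10}$$

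*If all dimensions equal $M$, then for every rank $d\le M$,*

$$\Big|\frac{\mathrm{rMSFE}_r}{\mathrm{CRB}_r}-1\Big|\le\kappa^{C_2}\sigma\sqrt M\le M^{-(R-2)/4}.\tag{11}$$

*(b) Without (A3),*

$$\Big|\sqrt{\mathrm{rMSFE}_r}-\sqrt{\mathrm{CRB}_r}\Big|\le\kappa^{C_2}\Big[\mathrm{tr}\,\Sigma+\big(\mathbb E\min\{|n|^2,|n|^4\}\big)^{1/2}\Big].$$

*In particular, if $n=\sigma n_0$ for a fixed random vector $n_0$, then $\mathrm{rMSFE}_r/\mathrm{CRB}_r\to1$ as $\sigma\to0$.*

*Proof.* Let $\mathcal G$ be the event that $\varepsilon\le\eta$, that the trials succeed, and that $\zeta$ is small enough for Proposition 2. We always have $\ell_r\le1$ and $\ell_r^{\rm lin}\lesssim\zeta$. Hence

$$|\ell_r(\hat\theta)-\ell_r^{\rm lin}|\lesssim\zeta^2\mathbf 1_{\mathcal G}+(1+\zeta)\mathbf 1_{\mathcal G^c}.\tag{12}$$

By the triangle inequality in $L^2$, it suffices to bound the $L^2$ norm of the right side.

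(a) Choose $C_1$ large enough that $\kappa^C\sqrt\omega\le1/e$ in the next display. Lemmas 3 and 5 and Markov's inequality give

$$\Pr(\mathcal G^c)\le\sigma^4+2(\kappa^C\sqrt\omega)^p\le\sigma^4+2\kappa^{4C}\omega^2M^{-R}\lesssim\sigma^4.$$

The right side of (12) is $\lesssim\zeta^2+\mathbf 1_{\mathcal G^c}$, whose $L^2$ norm is $\lesssim\sigma^2M$. This proves (10). Dividing by $\sqrt{\mathrm{CRB}_r}$ and using (9) gives (11), after enlarging first $C_2$ and then $C_1$.

(b) By Cauchy–Schwarz and the bounds on the linear terms in Appendix E,

$$\varepsilon\lesssim|n|+|n|^2+\mathrm{tr}\,\Sigma,\qquad\zeta\lesssim\sigma+|n|.$$

Also $\sigma^2M\lesssim\mathrm{tr}\,\Sigma$. If $\mathrm{tr}\,\Sigma$ is not small, the claim follows from $\ell_r\le1$ and (9).

Otherwise, fix a small $c=\kappa^{-C}$. On $\{|n|\le c\}$, the event $\mathcal G$ can fail only through the trials, which has probability at most $\sigma^4$. On $\{|n|>c\}$, the right side of (12) is $\lesssim\min\{|n|,|n|^2\}$. This proves the bound. For $n=\sigma n_0$, it is $o(\sigma)$ by dominated convergence, and (9) gives the limit. ∎

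To express (11) in terms of $\mathrm{SNR}=|\mathcal T(\theta)|^2/\mathrm{tr}\,\Sigma$, note that $|\mathcal T(\theta)|^2\lesssim d$. The condition on $\sigma$ therefore follows from

$$\mathrm{SNR}\ge\kappa^C\,d\,M^{-R/2}.$$

For $R=3$, fixed $\kappa$ and full rank $d=M$, expression (8) is thus asymptotically exact at an SNR of order $M^{-1/2}$.

## V. Comparison with the SECSI Framework

Let $R=3$, and fix one of the six SECSI solutions with an invertible pivot slice. After optimal scaling, its first-order error in mode $r$ is a linear function $L_rn$ of the noise. The expression derived in [1] is

$$\mathrm{SECSI}_r=\mathrm{tr}(L_r\Sigma L_r^H)/|F_r|^2.$$

**Theorem 2.** *(a) For every such solution, $\mathrm{SECSI}_r\ge\mathrm{CRB}_r$.*

*(b) There is an absolute constant $c>0$ with the following property. For every sufficiently large $\kappa$, some real $5\times5\times5$ tensor of rank five satisfies (A1) and, in white noise,*

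$$\mathrm{SECSI}_r\ge c\,\kappa^4\,\mathrm{CRB}_r$$

*for all three modes, all six solutions and all pivots.*

*Proof.* See Appendix F.

The selection scheme of [1] picks the smallest of the six predicted errors. By (b), even this minimum can exceed (8) by an arbitrarily large factor.

## VI. Conclusions

A pivot-free semi-algebraic estimator attains the Gaussian CRB, with a remainder that is uniform in the rank and remains negligible at vanishing SNR. The result holds for every tensor order and for correlated non-Gaussian noise.

The result has four limitations. The powers of $\kappa$ and the running time are not optimized, and we make no claim of practical speed. The noise covariance must be known. The threshold is stated through the largest dimension and need not be sharp for very unequal dimensions. For non-Gaussian noise of known law, an estimator that uses this law may do better than (8).

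## Appendix A: Proof of Lemma 2

Define $g_P$ as $\hat g_P$, with $\mathcal A$ in place of $\hat{\mathcal A}$. Let $Y=A\Lambda A^{-1}$ and $H=A^HPA$, and put $[H,\Lambda]=H\Lambda-\Lambda H$. Up to a unitary similarity independent of $\Lambda$, we have $Y_P=H^{1/2}\Lambda H^{-1/2}$.

*Two bounds on $g_P$.* Let $Y'=A\Lambda'A^{-1}$. Schur's inequality $|\Lambda'|\le|Y'_P|$ gives

$$|\mathrm{tr}(Y_PY'_P)|=|\mathrm{tr}(\Lambda\Lambda')|\le|\Lambda|\,|Y'_P|.$$

So the projection of $(Y_P)^H$ onto $\mathcal A_P$ has norm at most $|\Lambda|$. For an upper bound on $g_P$, we compare $(Y_P)^H$ with the element given by $\Lambda'=\Lambda^H$. Together,

$$h_P(Y)-|\Lambda|^2\le g_P(Y)\le\big|H^{-1/2}[H,\Lambda]H^{-1/2}\big|^2.\tag{13}$$

*A common descent direction.* The matrix $P_\star=(AA^H)^{-1}$ lies in $\mathcal P$ and corresponds to $H=I$. Differentiate $h_P(Y)=\mathrm{tr}(H\Lambda H^{-1}\Lambda^H)$ in the direction $I-H$. Since $\Lambda\Lambda^H=\Lambda^H\Lambda$,

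$$\dot h_{P,P_\star}(Y)=\mathrm{tr}(\Lambda H^{-1}\Lambda^H)-\mathrm{tr}(H\Lambda H^{-2}\Lambda^H)=-\big|H^{-1/2}[H,\Lambda]H^{-1}\big|^2.$$

As $\|H\|\le4\kappa^2=1/s$, inequality (13) shows that $\dot h_{P,P_\star}+sg_P\le0$ on all of $\mathcal A$.

*Convergence.* By Lemma 1, replacing $(\hat{\mathcal A},\hat g_P)$ by $(\mathcal A,g_P)$ changes the maximum in (4) by $\lesssim\eta$, uniformly in $P,P'\in\mathcal P$. The selected $P'$ therefore satisfies

$$\dot h_{P,P'}(Y)\le-s\big(h_P(Y)-|\Lambda|^2\big)+\kappa^C\eta|Y|^2\qquad(Y\in\mathcal A).$$

Take $\Lambda=e_je_j^T$ and put

$$a_j=h_P(Y)-1=H_{jj}(H^{-1})_{jj}-1\ge0.$$

The second derivatives of $h_P(Y)$ on $\mathcal P$ are $\lesssim1$. One update thus replaces $a_j$ by at most $(1-s\eta)a_j+\kappa^C\eta^2$. Initially $a_j\lesssim1$, so at the end $a_j\lesssim\eta$ for every $j$.

*The unitary matrix.* Write the polar decomposition $\tilde A=U\tilde H^{1/2}$. Then $\tilde A^{-H}=U\tilde H^{-1/2}$, $\tilde H_{jj}=1$ and $(\tilde H^{-1})_{jj}=1+a_j$. It follows that

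$$|(\tilde H^{1/2}-\tilde H^{-1/2})e_j|^2=a_j.$$

The scalar inequality $|t^{\pm1/2}-1|\le|t^{1/2}-t^{-1/2}|$ now gives both column bounds. Finally,

$$\tilde A\Lambda\tilde A^{-1}-U\Lambda U^H=(\tilde A-U)\Lambda\tilde A^{-1}+U\Lambda(\tilde A^{-H}-U)^H.$$

Because $\Lambda$ is diagonal, the column bounds show that this matrix has Frobenius norm $\lesssim\sqrt\eta\,|\Lambda|$. DKW and Lemma 1 give the last claim. ∎

## Appendix B: Proof of Lemma 3

Let $\Pi_0$ be the projector onto $\mathrm{span}\{u_ju_j^H\}$, and put $\beta=\|\Pi-\Pi_0\|$. By Lemma 2, $\beta\lesssim\sqrt\eta$, so $\beta\le1/100$.

The sums in (5) do not depend on the orthonormal basis. Evaluating them in the basis $u_iu_j^H$ shows that $\Pi_0$ is feasible. Hence $\|\Xi-\Pi_0\|\le2\beta$.

*Every candidate is accurate.* We have $\Pi_0(ww^H)=\sum_j|u_j^Hw|^2u_ju_j^H$, with weights that sum to one. If the test is passed, one weight exceeds $2/3$, so the gap is at least $1/3$. By DKW, the candidate has sine distance at most $12\beta\le0.12$ from the corresponding $u_j$. Candidates for the same $j$ then have inner product of modulus above $1/2$, and candidates for different $j$ below $1/2$. Exactly one candidate is kept for each index that occurs.

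*Every index occurs.* Tropp [19, Thm. 4.1.1] shows that a real Gaussian series $\sum\gamma_iB_i$ of $d\times d$ matrices has expected norm at most $\tau=\sqrt{2\log2d}$, provided $\sum B_iB_i^H\preceq I$ and $\sum B_i^HB_i\preceq I$. By (5), $\mathbb E\|\Xi(G)\|\le\tau$. In the complex case, we apply the bound after separating real and imaginary parts.

Fix $j$ and decompose $G=\gamma u_ju_j^H+G'$ orthogonally. Then $\gamma$ is standard Gaussian and independent of $G'$. By Jensen's and Markov's inequalities, $\|\Xi(G')\|\le2\tau$ with probability at least $1/2$. Independently, $|\gamma|\ge20\tau$ with probability at least $(2d)^{-C}$. On both events,

$$\|\Xi(G)/\gamma-u_ju_j^H\|\le2\beta+1/10<1/8.$$

DKW gives $|u_j^Hw|^2\ge3/4$, so the trial produces a candidate for $j$. A union bound over $j$ completes the proof. ∎

## Appendix C: Multilinear Bounds and Proof of Lemma 4

Let $\|\vartheta\|\le2\kappa^R$, and let $\mathcal T''_\vartheta$ be the second derivative of $\mathcal T$, which is symmetric and bilinear. For all tuples $g,h$ and all tensors $\mathcal Z$,

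$$|J_\vartheta h|\lesssim|h|,\qquad|\mathcal T''_\vartheta[g,h]|\lesssim|g|_\infty|h|,\tag{14}$$

$$\|J_\vartheta h\|\lesssim|h|_\infty,\qquad|\langle\mathcal Z,\mathcal T''_\vartheta[g,h]\rangle|\lesssim\|\mathcal Z\|\,|g|\,|h|.\tag{15}$$

To see this, note that each derivative is a sum of at most $R^2$ CP tensors in which one or two factor matrices of $\vartheta$ have been replaced.

- Since $R\ge3$, at least one factor matrix is unchanged. Unfold along its mode and bound it in operator norm. This gives (14).
- In $J_\vartheta h$, at least two factor matrices are unchanged. Contract with unit vectors and apply Cauchy–Schwarz over $j$ to these two modes. This gives the first bound in (15).
- For the last bound, estimate each rank-one term using $\|\mathcal Z\|$ and apply Cauchy–Schwarz over $j$.

It remains to prove $|h|\lesssim|Jh|$ on $\mathcal V_0$. Write $H_1=F_1\alpha+H_1^\perp$ and $H_2=F_2\beta+H_2^\perp$, where $F_r^HH_r^\perp=0$. Project mode $r$ of $Jh$ onto the orthogonal complement of the range of $F_r$. By (1), $|H_r^\perp|\le|Jh|$ for $r=1,2$.

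Let $\dot c_j$ be the derivative of $c_j$ along $h$. Since $h\in\mathcal V_0$, we have $\dot c_j\perp c_j$ and $|\dot c_j|^2\ge\sum_{r\ge3}|h_{rj}|^2$. The $(i,j)$ fiber of $Jh\times_1F_1^+\times_2F_2^+$ is

$$\alpha_{ij}c_j+\beta_{ji}c_i+\mathbf 1_{i=j}\,\dot c_j.$$

By (3),

$$|\mathrm{Off}\,\alpha|^2+|\mathrm{Off}\,\beta|^2+\sum_j\big(|\alpha_{jj}+\beta_{jj}|^2+|\dot c_j|^2\big)\lesssim|Jh|^2.$$

Finally, $f_{2j}^Hh_{2j}=0$ implies $|\beta_{jj}|\le\kappa|(\mathrm{Off}\,\beta)e_j|$. All parts of $h$ are now bounded. ∎

## Appendix D: Proof of Proposition 2

*Step 1: Change of scaling.* Put $J_\star=J_{\theta^\star}$. For $h\in\mathcal V_0$, define

$$h'_{rj}=s_{rj}(h_{rj}+t_{rj}f_{rj}),\qquad t_{rj}=-s_{rj}(f^0_{rj})^Hh_{rj}\ \ (r\ge2),\qquad t_{1j}=-\sum_{r\ge2}t_{rj}.$$

Then $h'\in\mathcal V$, $J_\star h'=Jh$, $|h'|\lesssim|h|$ and $\|h'\|\lesssim\|h\|$. By Lemma 4, the map $h\mapsto h'$ is injective. It is onto $\mathcal V$ because the dimensions agree. Therefore $|J_\star h|\gtrsim|h|$ on $\mathcal V$.

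The images $u',v'$ of $u,v$ have operator and column norms $\lesssim\zeta$, and Euclidean norms $\lesssim\zeta\sqrt d$.

*Step 2: Strong convexity.* The set $\mathcal K$ is convex and contains $\theta^\star$. For $\vartheta\in\mathcal K$, integrate (14) and (15) along the segment from $\theta^\star$ to obtain

$$|(J_\vartheta-J_\star)h|\lesssim\delta|h|,\qquad\|\mathcal T(\vartheta)-\mathcal X\|\lesssim\delta+\zeta.$$

The objective $\varphi$ of (6) has second derivative

$$|J_\vartheta h|^2+\mathrm{Re}\langle\mathcal T(\vartheta)-\mathcal X,\mathcal T''_\vartheta[h,h]\rangle$$

along $h\in\mathcal V$. No implied constant so far depends on $\delta$. For small $\delta$ and $\zeta$, we thus have $|J_\vartheta h|\gtrsim|h|$, and the second derivative lies between $\kappa^{-C}|h|^2$ and $\kappa^C|h|^2$ throughout $\mathcal K$. This fixes $\delta$.

Projected gradient descent then converges linearly. The prescribed number of steps brings $\tilde\theta$ within $\sigma^2\le\zeta^2$ of the minimizer $\bar\theta$.

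*Step 3: The unweighted estimate.* For small $\zeta$, the point $\theta'=\theta^\star+u'$ lies in $\mathcal K$. By (14),

$$\mathcal T(\theta')-\mathcal X=\rho-(n-Ju),\qquad|\rho|\lesssim\zeta^2\sqrt d.$$

The tensor $n-Ju$ is orthogonal to $J_\star\mathcal V=J\mathcal V_0$, and $\|n-Ju\|\lesssim\zeta$ by (15). For $h\in\mathcal V$, it follows that

$$|D\varphi(\theta')h|\le|\rho|\,|J_{\theta'}h|+|\langle n-Ju,(J_{\theta'}-J_\star)h\rangle|\lesssim\zeta^2\sqrt d\,|h|.$$

Optimality gives $D\varphi(\bar\theta)(\theta'-\bar\theta)\ge0$, even if $\bar\theta$ is on the boundary of $\mathcal K$. With strong convexity, this yields $|\theta'-\bar\theta|^2\lesssim D\varphi(\theta')(\theta'-\bar\theta)$. Hence $\Delta=\tilde\theta-\theta^\star$ satisfies

$$|\Delta-u'|\lesssim\zeta^2\sqrt d,\qquad|\Delta|\lesssim\zeta\sqrt d,\qquad|\Delta|_\infty\le2\delta.\tag{16}$$

*Step 4: The weighted step.* Put $\tilde J=J_{\tilde\theta}$ and $e=\hat\theta-\theta^\star-v'\in\mathcal V$. At the minimizer in (7), the residual before weighting equals

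$$\rho_1+\rho_2+(n-Jv)-\tilde Je,$$

where $\rho_1=\mathcal T(\theta^\star)-\mathcal T(\tilde\theta)+\tilde J\Delta$ and $\rho_2=(J_\star-\tilde J)v'$.

The Taylor remainder $\rho_1$ is an integral of the tensors

$$\mathcal T''[\Delta,\Delta]=\mathcal T''[u',\Delta]+\mathcal T''[\Delta,\Delta-u'].$$

By (14) and (16), $|\rho_1|\lesssim\zeta^2\sqrt d$. Likewise, $|\rho_2|\lesssim|v'|_\infty|\Delta|\lesssim\zeta^2\sqrt d$.

The tensor $\Omega(n-Jv)$ is orthogonal to $J_\star e$. Testing the normal equations of (7) against $e$ therefore gives

$$|\Omega^{1/2}\tilde Je|^2=\langle\Omega(\rho_1+\rho_2),\tilde Je\rangle+\langle\Omega(n-Jv),(\tilde J-J_\star)e\rangle.$$

By (15) and (16), the right side is $\lesssim\zeta^2\sqrt d\,|e|$. The left side is $\gtrsim|e|^2$. Thus

$$|\hat\theta-\theta^\star-v'|\lesssim\zeta^2\sqrt d.\tag{17}$$

*Step 5: The loss.* For nonzero $f$ and $y$, and any $x$,

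$$|\sin\angle(f,x)-\sin\angle(f,y)|\le|x-y|/|y|.$$

The columns of $\theta^\star+v'$ have norm $\gtrsim1$, and $|F_r|\ge\sqrt d$. Applying the inequality for each permutation and using (17) gives

$$|\ell_r(\hat\theta)-\ell_r(\theta^\star+v')|\lesssim\zeta^2.$$

For $\theta^\star+v'$, the identity permutation is optimal, because $|v'|_\infty$ is small and the true columns are separated. Let $v_{rj}^\perp$ be the component of $v_{rj}$ orthogonal to $f_{rj}$. Then

$$|f_{rj}|\sin\angle(f_{rj},s_{rj}f_{rj}+v'_{rj})=|v_{rj}^\perp|\,\frac{|s_{rj}f_{rj}|}{|s_{rj}f_{rj}+v'_{rj}|}.$$

This differs from $|v_{rj}^\perp|$ by $\lesssim\zeta^2$. Taking the Euclidean norm over $j$ and dividing by $|F_r|$ proves the proposition. ∎

## Appendix E: Proof of Lemma 5

*A net bound.* Under (A3), each scalar $a^Hn$ has sub-Gaussian norm $\lesssim\sigma|a|$. We use the standard net argument [20, Ch. 4] in the following form. Consider a random real-multilinear form in at most $R$ arguments, of total dimension $m$. If its value at each tuple of unit vectors has sub-Gaussian norm at most $\tau$, then its supremum over such tuples has $L^p$ norm $\lesssim\tau\sqrt{m+p}$. Here $p\lesssim M$.

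The arrays $u$, $v$ and $\Omega(n-Jv)$ are images of $n$ under deterministic linear maps of norm $\lesssim1$. Since $d\le M$, the net bound gives $\|\zeta\|_{L^p}\lesssim\sigma\sqrt M$. Each dimension of $\mathcal N^\flat$ is at most $M^{R/2}$, so $\|\mathcal N^\flat\|$ has $L^p$ norm $\lesssim\sqrt\omega$.

The other three quantities in $\varepsilon$ consist of terms linear in the noise and a centered quadratic term.

*Linear terms.* Let $X_0$ and $N$ be the 1-mode unfoldings of the signal and the noise. Since $\|X_0\|\lesssim1$, the term $NX_0^H$ in $\hat\Phi(I)$ has norm $\lesssim\sigma\sqrt M$ in $L^p$. Mode 2 is treated in the same way.

For the map $\hat\Phi$ itself, write

$$\sum_kN_kWX_{0,k}^H=\big[N^{(1)}W\bar f_{21},\dots,N^{(d)}W\bar f_{2d}\big]F_1^H,\qquad N^{(j)}=\sum_k\overline{c_j(k)}\,N_k.$$

Its Frobenius norm is $\lesssim|W|\max_j\|N^{(j)}\|$. The maximum has $L^p$ norm $\lesssim d^{1/p}\sigma\sqrt M\lesssim\sigma\sqrt M$. The remaining linear terms follow by Hermitian transposition. Deterministically, all these norms are $\lesssim|n|$.

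*Decoupling.* Let $\mathcal B$ be real-bilinear with values in a normed space, and write $\mathcal B(n,n)=\sum_{a,b}\xi_a\xi_bB_{ab}$. Let $\xi'$ be an independent copy of $\xi$, and let $\gamma,\gamma'$ be independent real standard Gaussian vectors. We claim that

$$\|\mathcal B(n,n)-\mathbb E\,\mathcal B(n,n)\|_{L^p}\lesssim\|\mathcal B(L\xi,L\xi')\|_{L^p}+\|\mathcal B(L\gamma,L\gamma')\|_{L^p}.\tag{18}$$

For the off-diagonal part we use the usual argument [20, Sec. 6.1]. This part is four times the average, over a uniformly random index set $I$, of $\sum_{a\in I,\,b\notin I}\xi_a\xi_bB_{ab}$. Replacing $\xi_b$ by $\xi'_b$ preserves the law of each such sum and turns it into a conditional expectation of $\mathcal B(L\xi,L\xi')$. Jensen's inequality applies.

The diagonal part is bounded in $L^p$ by $\sum_a(\xi_a^2-\xi_a'^2)B_{aa}$. Its coefficients are symmetric and satisfy

$$\Pr(|\xi_a^2-\xi_a'^2|>t)\le4e^{-t/\kappa^2}\le C\Pr(2\kappa^2|\gamma_a\gamma'_a|>t).$$

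The comparison principle [21, Lemma 4.6] states that, for independent symmetric coefficients, tail domination by a factor $C\ge1$ implies domination of the $L^p$ norms of vector-valued sums by the same factor. The diagonal part is therefore $\lesssim\|\sum_a\gamma_a\gamma'_aB_{aa}\|_{L^p}$.

This last sum is the average of $\mathcal B(L\gamma,L\gamma')$ over simultaneous sign changes of the pairs $(\gamma_a,\gamma_a')$. These sign changes preserve the law, which proves (18).

*Quadratic terms.* The vector $L\gamma$ also satisfies (A3). By (18), it suffices to treat two independent noise tensors $\mathcal N,\mathcal N'$ that satisfy (A3).

Conditionally on $\mathcal N'$, the net bound shows that $\|NN'^H\|$ has $L^p$ norm $\lesssim\sigma\sqrt M\,\|N'\|$. Moreover, $\|N'\|$ has $L^p$ norm $\lesssim\sigma M^{(R-1)/2}$. The product is $\lesssim\omega$. This handles $\hat\Phi(I)$, and $\hat\Phi^*(I)$ is analogous.

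For $\hat\Phi$, fix $W,Z$ with $|W|=|Z|=1$. Conditionally on $\mathcal N'$, the scalar $\sum_k\mathrm{tr}(Z^HN_kWN_k'^H)$ has squared sub-Gaussian norm

$$\lesssim\sigma^2\sum_k|ZN'_kW^H|^2\le\sigma^2\sup_{|x|=|y|=1}\sum_k|x^HN'_ky|^2.$$

The second inequality follows by inserting the SVDs of $Z$ and $W$. The supremum is the squared norm of $\mathcal N'$ as a three-way tensor with modes $3,\dots,R$ merged. That norm is $\lesssim\sigma M^{(R-2)/2}$ in $L^p$.

The pair $(W,Z)$ has dimension at most $2M^2$. The net bound thus gives $\lesssim\sigma M\cdot\sigma M^{(R-2)/2}=\omega$. Since $\omega\le\sqrt\omega$ and $\sigma\sqrt M\le\sqrt\omega$, the lemma follows. ∎

## Appendix F: Proof of Theorem 2

(a) With a fixed invertible pivot, SECSI is exact on $\mathcal T(\theta+h)$ for all sufficiently short $h\in\mathcal V_0$. Up to an overall sign, this gives $L_rJ=Q_r$.

We now use the Gauss–Markov argument. Put $L_r^0=Q_r(J^H\Sigma^{-1}J)^{-1}J^H\Sigma^{-1}$. Then $(L_r-L_r^0)J=0$, and so $(L_r-L_r^0)\Sigma L_r^{0H}=0$. Consequently $L_r\Sigma L_r^H\succeq L_r^0\Sigma L_r^{0H}$, and taking traces proves (a).

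(b) Let all three factor matrices equal

$$F=I-\tfrac{1-t}5\mathbf 1\mathbf 1^T,\qquad0<t\le\tfrac12,$$

with columns $a_j$. The singular values of $F$ are $1$ and $t$, so $F/t$ satisfies (A1) with $\kappa=1/t$. The ratio in question is invariant under this scaling, and we work with $F$. At $t=0$ we have $a_j=e_j-\mathbf 1/5$. The Gram matrix of the tensors $a_j\otimes a_j$ is then $\Gamma=\frac35I+\frac1{25}\mathbf 1\mathbf 1^T$, which is invertible.

*The CRB stays bounded.* Suppose that $Jh=0$ at $t=0$. Contracting mode 1 with $\mathbf 1$ gives $\mathbf 1^Th_{1j}=0$ for all $j$.

For five distinct indices $j,k,l,m,m'$, contract $Jh$ with $(e_m-e_{m'})\otimes(e_j-e_k)\otimes(e_j-e_l)$. This gives $(e_m-e_{m'})^Th_{1j}=0$. Hence $h_{1j}$ is parallel to $a_j$, and the same holds in the other modes.

Since $h\in\mathcal V_0$, we get $H_2=H_3=0$, and then $H_1=0$. So $J$ is injective at $t=0$. By continuity, $\mathrm{CRB}_r=O(\sigma^2)$ as $t\to0$.

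*The SECSI errors diverge.* By symmetry, it suffices to treat the 3-mode right-hand-side solution with pivot $5$. Consider the perturbation

$$\mathcal N=t^2\,\mathbf 1\otimes\mathbf 1\otimes w,\qquad w=e_1-e_2,\qquad|\mathcal N|^2=50t^4.$$

Then $F^{-1}N_kF^{-T}=w_k\mathbf 1\mathbf 1^T$, and the pivot slice is unperturbed. Put $\pi_j=a_j(5)$ and $\lambda_j=a_j/\pi_j$. In the true eigenbasis, the $k$-th JEVD matrix is $\mathrm{Diag}(\lambda_1(k),\dots,\lambda_5(k))$. Its $(i,j)$ entry is perturbed by $w_k/\pi_j$.

The first-order least squares solution of [1, Sec. III-B] gives

$$\Delta f_{3j}=w,\qquad\Delta f_{1j}=\sum_{i\ne j}\frac{(\lambda_j-\lambda_i)^Tw}{\pi_j|\lambda_j-\lambda_i|^2}\,a_i.$$

We have dropped a multiple of $a_j$ in $\Delta f_{1j}$, since it only rescales columns of $\hat F_1$ and $\hat F_2$. These expressions are continuous at $t=0$, where

$$\Delta f_{13}=-w/2,\qquad\Delta f_{15}=w/3.$$

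The vector $w$ is not parallel to any $a_j$. Modes 1 and 3 therefore have nonzero limiting angular errors.

Mode 2 is estimated by a least squares fit. Put $K=F\diamond F$, and let $\Delta K$ be its perturbation due to $\Delta F_3$ and $\Delta F_1$. Since $\mathcal N\to0$, the limiting error is

$$\Delta F_2=-F\Theta\Gamma^{-1},\qquad\Theta_{ij}=(\Delta K^TK)_{ij}=(a_i^Ta_j)\,(\Delta f_{1i}+w)^Ta_j.$$

Suppose that its angular part vanishes, so that $\Delta F_2=-FD$ with $D$ diagonal. Then every column of $\Theta-D\Gamma$ lies in $\ker F=\mathrm{span}\{\mathbf 1\}$. Comparing rows 5 and 3 in the columns $j=1,2$ gives

$$-w_j/6=(D_{55}-D_{33})/25.$$

This is impossible, because $w_1\ne w_2$.

Thus, in every mode, $|L_r\,\mathrm{vec}\,\mathcal N|$ has a positive limit, while $|\mathcal N|^2=50t^4$. For small $t$, it follows that $\mathrm{tr}(L_rL_r^H)\ge c\,t^{-4}$. Together with $\mathrm{CRB}_r=O(\sigma^2)$, this proves (b). ∎
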